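# Exact Regret Rates for Noisy Optimization of a Brownian Motion and Other Rough Gaussian Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian path on $[0,1]$ is to be maximized using $T$ adaptive evaluations, each perturbed by Gaussian noise of variance $\sigma^2$. We prove that the optimal expected cumulative regret is $\Theta(\min\{T,\sigma\sqrt T\}+\log(eT))$, uniformly over all $\sigma\ge0$ and $T\ge1$. We also prove that $\Theta(\sigma^2/\varepsilon^2+\log^2(1/\varepsilon))$ evaluations are necessary and sufficient for expected simple regret $\varepsilon$. For fixed $\sigma>0$, the two regrets are therefore $\Theta(\sigma\sqrt T)$ and $\Theta(\sigma/\sqrt T)$, which removes the logarithmic factors from both the upper and the lower bounds of Wang, Tan and Scarlett. These fixed-noise rates hold in every dimension $d$ for fractional Brownian and Matérn fields of smoothness $H\in(0,1)$, where the additive term in the cumulative regret becomes $(\log(eT))^{d/(2H)}$. The main tool is a bound on the local oscillation of a Gaussian field conditioned to be nearly maximal at a given point.

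## I. Introduction

Brownian motion (BM) is the basic example of a continuous random function without derivatives, and hence a natural test case for Bayesian optimization of rough objectives. In this problem, a function $f$ is drawn from a known prior. An algorithm observes noisy values at adaptively chosen points $x_1,\dots,x_T$ and then reports a point $\hat x$. Its *simple regret* and *cumulative regret* are

$$r_T=\max f-f(\hat x),\qquad R_T=\sum_{t=1}^T\big(\max f-f(x_t)\big).$$

For BM, Wang, Tan and Scarlett [1] placed the optimal $\mathbb E[R_T]$ between $\Omega(\sigma\sqrt{T/\log T})$ and $O(\sigma\sqrt T\log T)$, and the optimal $\mathbb E[r_T]$ between the same quantities divided by $T$. Both bounds apply when $T^{-1+\zeta}\lesssim\sigma^2\lesssim T^{1-\zeta}$ for some $\zeta>0$. They also asked about the Ornstein–Uhlenbeck (OU) process and multi-dimensional versions of BM. This paper closes the gap, removes the restriction on $\sigma$, and treats both extensions.

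### A. Related Work

To our knowledge, the bounds of [1] are the best previously available for noisy BM. Without noise, Grill, Valko and Munos [2] find an $\varepsilon$-optimal point with probability $1-\varepsilon$ using $O(\log^2(1/\varepsilon))$ evaluations on average. Calvin [3] gave a noiseless lower bound of order $\log(1/\varepsilon)\log\log(1/\varepsilon)$ under a conditioned Wiener measure. The algorithms of Contal and Vayatis [4] and Shekhar and Javidi [5] accommodate rough kernels, with guarantees expressed through the information gain or a random near-optimality dimension.

More recent progress concerns smooth priors. Scarlett [6] obtained bounds of orders $\sqrt T$ and $\sqrt{T\log T}$ in one dimension, and Iwazaki [7] proved high-probability $\tilde O(\sqrt T)$ bounds for GP-UCB. Zheng [8] proved expected regret $O(\sqrt T\log\log T)$ for the squared exponential kernel, and $\tilde O(\sqrt T)$ for Matérn smoothness above $2$, by counting near-optimal cells in expectation. These results do not cover BM.

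For general Gaussian processes, Ota [9] gives sharp moment bounds on the diameter of the set of near-maximizers. We need instead the number of small cells that this set meets, and the oscillation of the path on them.

### B. Contributions

1. For BM, we determine the optimal cumulative regret up to absolute constants, for every noise level and horizon (Theorems 1 and 3). Without noise it is $\Theta(\log T)$.
2. For BM, we show that the smallest budget giving $\mathbb E[r_T]\le\varepsilon$ is $\Theta(\sigma^2/\varepsilon^2+\log^2(1/\varepsilon))$, uniformly over $\sigma\ge0$ and small $\varepsilon$ (Theorems 2 and 3).
3. For a class of fields on $[0,1]^d$ with roughness exponent $H\in(0,1)$, we show that the optimal cumulative regret has order
$$\Psi(T)=\min\{T,\sigma\sqrt T\}+(\log(eT))^{d/(2H)}. \tag{1}$$
The optimal simple regret has order $\min\{1,\sigma/\sqrt T\}$ whenever $\sigma^2\ge(\log(eT))^{d/H}/T$. The class contains the stationary OU process and Lévy's multi-parameter BM.

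### C. Discussion of Existing Approaches

Both proofs in [1] control the increments of the path over the entire domain. By Lévy's modulus of continuity, such control must lose a logarithm. We control increments only relative to the distance from the optimal value. Writing $\Delta=\max f-f$, we show that

$$\Delta(y)\le2\Delta(x)+X_h2^{-hH}\qquad\text{whenever }|x-y|\le2^{-h},$$

where $X_h$ has Gaussian tails *uniformly in $h$*. This inequality enters both our upper and our lower bounds.

The analyses in [1], [2] describe the path near its maximum through Brownian meanders, which are unavailable for non-Markov fields. We use the log-concavity of Gaussian distribution functions in their place.

### D. Paper Organization

Section II gives the model. Sections III and IV contain the upper and lower bounds, and Section V lists what remains open. Three deferred proofs appear in Section VI. The Appendix states the standard facts (F1)–(F4) that we use.

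## II. Problem Setup

Let $f$ be a centered Gaussian field with continuous paths on $D=[0,1]^d$. A query at $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$ is known. Algorithms may be randomized. We write $M=\max_Df$, and call $\Delta(x)=M-f(x)$ the *gap* of $x$.

Let $|\cdot|$ be the maximum norm on $\mathbb R^d$. Fix $H\in(0,1)$, and define the Sobolev norm

$$\|\phi\|_*^2=\int_{\mathbb R^d}(1+\|\omega\|_2^2)^{H+d/2}|\hat\phi(\omega)|^2\,d\omega .$$

We assume throughout that the following hold for some $\kappa,L>0$.

**(A1)** For $x,y,z\in D$ with $a=|y-x|>0$ and $b=|z-x|>0$,
$$\big|\operatorname{Cov}(f(y)-f(x),f(z)-f(x))\big|\le L(ab)^H\min\{a/b,b/a\}^{\kappa}.$$

**(A2)** For every real $\phi\in C_c^\infty(\mathbb R^d)$, and finitely many $u_i\in D$ and $\alpha_i\in\mathbb R$,
$$\Big(\sum_i\alpha_i(\phi(u_i)-\phi(0))\Big)^2\le L\|\phi\|_*^2\operatorname{Var}\Big(\sum_i\alpha_if(u_i)\Big).$$

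Condition (A1) gives $\operatorname{Var}(f(y)-f(x))\le L|y-x|^{2H}$, and says that increments of very different lengths are weakly correlated. Condition (A2) says that the field has randomness at every scale.

**Lemma 1.** *Conditions (A1) and (A2) hold for the fractional Brownian field, defined by $f(0)=0$ and $\operatorname{Var}(f(x)-f(y))=\|x-y\|_2^{2H}$. They also hold for every stationary Matérn field of smoothness $H$.*

The proof is in Section VI-A. For $d=1$ and $H=1/2$, these fields are standard BM and the stationary OU process.

The letters $c,C$ denote positive constants that depend only on $(d,H,\kappa,L)$ and may change between occurrences. Numbered constants stay fixed. We have

$$c\le\mathbb E[M]=\mathbb E[\Delta(x)]\le C\qquad(x\in D). \tag{2}$$

The upper bound follows from (F1). The lower bound holds because $M\ge\max\{f(0),f(1,\dots,1)\}$, and (A2) bounds the variance of the difference of these two values from below.

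For integers $h\ge0$, put

$$\epsilon_h=2^{-hH},\qquad G_h=2^{-h}\{0,\dots,2^h-1\}^d .$$

The *children* of $x\in G_h$ are the points of $x+2^{-h-1}\{0,1\}^d$, which include $x$ itself. For $x\in D$, let $\pi_hx$ be the coordinatewise largest point of $G_h$ not exceeding $x$. Then $|x-\pi_hx|\le2^{-h}$, and $\pi_{h+1}x$ is a child of $\pi_hx$.

## III. Upper Bounds

Recall $\Psi$ from (1).

**Theorem 1.** *For every $\sigma\ge0$, there is an algorithm, not requiring knowledge of $T$, such that for all $T\ge1$,*
$$\mathbb E[R_T]\le C\Psi(T),\qquad \mathbb E[r_T]\le C\Psi(T)/T .$$

**Theorem 2.** *For standard BM and all $\sigma\ge0$ and $T\ge1$, there is an algorithm with*
$$\mathbb E[r_T]\le C\big(\min\{1,\sigma/\sqrt T\}+e^{-c\sqrt T}\big).$$

### A. Description of the Algorithm

We use dyadic elimination with repeated sampling, as in [1], but with narrower confidence widths. For a nonincreasing sequence $b_h\ge1$ specified below, let

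$$n_h=\max\{1,\lceil\sigma^2/\epsilon_h^2\rceil\},\qquad \lambda_h=\beta\sqrt{\log(eb_h)},\qquad w_h=\lambda_h\epsilon_h .$$

The constant $\beta\ge1$ is fixed in Lemma 5.

**Algorithm 1.** Set $\mathcal A_0=\{0\}$. In epoch $h=0,1,\dots$, do the following, until $T$ queries have been made.

1. Query each $x\in\mathcal A_h$ exactly $n_h$ times, and let $\bar f_h(x)$ be the average of these observations.
2. Keep the survivors $\mathcal S_h=\{x\in\mathcal A_h:\bar f_h(x)\ge\max_{\mathcal A_h}\bar f_h-3w_h\}$.
3. Let $\mathcal A_{h+1}$ be the set of children of the survivors.

An epoch is *complete* if all its queries are made. We use two versions of the algorithm. In both, a complete epoch $h$ has at most $b_h$ points.

- **Cumulative version.** Take $b_h=T/n_h$ for all $h$ with $n_h\le T$. No other epoch can be complete. The resulting $\log(T/n_h)$ in the width is the device behind the MOSS policy of Audibert and Bubeck [10].
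- **Simple version, for BM.** Given an integer $k\ge1$, take $b_h=2^{3(k-h)/4}$ for $h\le k$. Halt before epoch $h$ if $\#\mathcal A_h>b_h$ or if the remaining budget cannot complete it. Report any survivor of the last complete epoch.

### B. Auxiliary Lemmas

For $x\in G_h$ and $a\ge0$, define

$$\mathcal E_h(x,a)=\{f(y)\le f(x)+a\ \text{ for all }y\in G_h\},\qquad O_h(x)=\sup_{y\in D,\ |y-x|\le2^{1-h}}|f(y)-f(x)|.$$

The next lemma is the main technical result, and is proved in Section VI-B. Although $\mathcal E_h(x,a)$ can be very unlikely, conditioning on it does not increase the order of the oscillation near $x$.

**Lemma 2.** *For all $h\ge0$, $x\in G_h$ and $a,u\ge0$,*
$$\mathbb P[\mathcal E_h(x,a)]\le e^{Ca/\epsilon_h}\,\mathbb P[\mathcal E_h(x,0)],\qquad \mathbb P[O_h(x)\ge u\epsilon_h\mid\mathcal E_h(x,a)]\le Ce^{-cu^2}.$$

Now define

$$X_h=\epsilon_h^{-1}\sup_{|x-y|\le2^{-h}}\big(\Delta(y)-2\Delta(x)\big),\qquad N_h(\eta)=\#\{x\in G_h:\Delta(x)\le\eta\}.$$

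Then $X_h\ge0$, and

$$\Delta(y)\le2\Delta(x)+X_h\epsilon_h\qquad\text{whenever }|x-y|\le2^{-h}. \tag{3}$$

**Lemma 3.** *For all $h\ge0$, $u\ge0$ and $\lambda\ge1$,*
$$\mathbb P[X_h>u]\le Ce^{-cu^2},\qquad \mathbb E[N_h(\lambda\epsilon_h)]\le C\lambda^{d/H}.$$

For BM, the second bound is due to Grill *et al.* [2, Lemma 3].

*Proof.* By (A2), the grid values are almost surely distinct, so $\sum_{z\in G_h}\mathbb P[\mathcal E_h(z,0)]=1$. Since $\Delta(z)\le a$ implies $\mathcal E_h(z,a)$, Lemma 2 gives

$$\sum_{z\in G_h}\mathbb P[\Delta(z)\le\lambda\epsilon_h,\ O_h(z)\ge u\epsilon_h]\le Ce^{C\lambda-cu^2}.$$

Let $Y_h(u)$ count the points $z\in G_h$ with $O_h(z)\ge u\epsilon_h$ and $\Delta(z)\le3O_h(z)+\epsilon_h$. Splitting according to $O_h(z)/\epsilon_h\in[u+n,u+n+1)$ yields

$$\mathbb E[Y_h(u)]\le\sum_{n\ge0}Ce^{C(3(u+n)+4)-c(u+n)^2}\le Ce^{-cu^2/2}. \tag{4}$$

Suppose $X_h>2u$. Then some $x,y$ with $|x-y|\le2^{-h}$ satisfy $\Delta(y)-\Delta(x)>\Delta(x)+2u\epsilon_h$. For $z=\pi_hx$, the left side is at most $2O_h(z)$. Hence $O_h(z)\ge u\epsilon_h$ and $\Delta(z)\le\Delta(x)+O_h(z)\le3O_h(z)$. Thus $Y_h(u)\ge1$, and (4) proves the first claim.

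If $\lambda\epsilon_h>1$, the second claim follows from $\#G_h=2^{hd}\le\lambda^{d/H}$. Otherwise, let $j\le h$ be the largest index with $\epsilon_j\ge\lambda\epsilon_h$. If $\Delta(x)\le\lambda\epsilon_h$, then $\pi_jx$ is counted by $Y_j(0)$. Each point of $G_j$ has $2^{d(h-j)}\le2^d\lambda^{d/H}$ preimages in $G_h$, so (4) proves the claim. ∎

We turn to the algorithm. Let $Z_h=\max_{\mathcal A_h}|\bar f_h-f|$ if epoch $h$ is complete, and $Z_h=0$ otherwise. Call epoch $h$ *bad* if $X_h\epsilon_h>w_h$ or $Z_h>w_h$. With our widths, late epochs may be bad with constant probability, so we must bound the damage that a bad epoch causes. Put

$$V_j=3X_j\epsilon_j+6w_j+4\sum_{i\ge j}Z_i .$$

**Lemma 4.** *Suppose that all epochs before $j$ are complete and not bad.*

*(i) If $j\ge1$, every point of $\mathcal A_j$ has gap at most $13w_{j-1}$.*

*(ii) For every complete epoch $h\ge j$, all points of $\mathcal S_h$ and $\mathcal A_{h+1}$ have gap at most $V_j$.*

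*Proof.* Let $x^*$ be a maximizer. We show by induction that $\pi_hx^*\in\mathcal A_h$ for $h\le j$. This is clear for $h=0$. If it holds for some $h<j$, then (3) gives $\Delta(\pi_hx^*)\le w_h$, and so

$$\bar f_h(\pi_hx^*)\ge M-2w_h\ge\max_{\mathcal A_h}\bar f_h-3w_h .$$

Thus $\pi_hx^*$ survives, which completes the induction. The same display shows that each survivor has average at least $M-5w_h$, and hence gap at most $6w_h$. By (3), its children have gap at most $13w_h$. This proves (i).

For (ii), let $\ell_h=\min_{\mathcal A_h}\Delta$, so that $\ell_j\le X_j\epsilon_j$. The empirical maximizer of epoch $h$ belongs to $\mathcal A_{h+1}$, which gives $\ell_{h+1}\le\ell_h+2Z_h$. Every survivor of epoch $h\ge j$ therefore has gap at most

$$\ell_h+2Z_h+3w_h\le X_j\epsilon_j+3w_j+2\sum_{i\ge j}Z_i .$$

Its children lie within distance $2^{-j}$ of it, so (3) at level $j$ gives the claim. ∎

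**Lemma 5.** *For a sufficiently large constant $\beta$, we have $\mathbb P[\text{epoch }j\text{ is bad}]\le Cb_j^{-2}$ and $\mathbb E[V_j^4]^{1/4}\le Cw_j$.*

*Proof.* The set $\mathcal A_i$, and whether epoch $i$ will be complete, are determined before that epoch starts. The noise in each average has variance at most $\epsilon_i^2$. Hence $\mathbb P[Z_i>u\epsilon_i]\le2b_ie^{-u^2/2}$. Taking $u=\lambda_j$ here and in Lemma 3 proves the first claim.

Integrating the tails gives $\mathbb E[X_j^4]\le C$ and $\mathbb E[Z_i^4]^{1/4}\le C\lambda_i\epsilon_i\le C\lambda_j\epsilon_i$ for $i\ge j$. Minkowski's inequality proves the second claim. ∎

The last lemma is needed only for Theorem 2, and is proved in Section VI-C.

**Lemma 6.** *For standard BM and every $B\ge1$, there is a constant $C_B$ such that for all $k\ge1$,*
$$\mathbb P\Big[\sum_{h=1}^kN_h(B\sqrt k\,\epsilon_h)>C_Bk^2\Big]\le C_B2^{-k}.$$

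### C. Completion of the Proof of Theorem 1

First suppose that $T$ is known, and run the cumulative version. If $\sigma^2>T$, only the origin is queried, and (2) gives $\mathbb E[R_T]\le CT$. Assume then that $\sigma^2\le T$. Let $K=\sup\{h:n_h\le T\}$, which is infinite when $\sigma=0$.

Apply Lemma 4(i) to the epochs up to and including the first bad one, and Lemma 4(ii) to all later queries. This gives

$$R_T\le n_0\Delta(0)+\sum_{h\le K}n_{h+1}\sum_{x\in G_{h+1}}\Delta(x)\mathbf 1\{\Delta(x)\le13w_h\}+T\sum_{j\le K}V_j\mathbf 1\{j\text{ is bad}\}.$$

The inner sum has expectation at most $C2^{hd}$ by (2), and at most $C\lambda_h^{1+d/H}\epsilon_h$ by Lemma 3. By Lemma 5 and Cauchy–Schwarz,

$$T\,\mathbb E[V_j\mathbf 1\{j\text{ is bad}\}]\le CTw_j/b_j=Cn_jw_j .$$

Since $n_{h+1}\le4n_h$ and $n_h\le1+\sigma^2/\epsilon_h^2$, we obtain

$$\mathbb E[R_T]\le C(1+\sigma^2)+C\sum_{h\le K}\Big(1+\frac{\sigma^2}{\epsilon_h^2}\Big)\mu_h,\qquad \mu_h=\min\{2^{hd},\lambda_h^{1+d/H}\epsilon_h\}+\lambda_h\epsilon_h. \tag{5}$$

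Let $\Lambda=\beta\sqrt{\log(eT)}$, so that $\lambda_h\le\Lambda$. Use the first entry of the minimum when $\epsilon_h>1/\Lambda$, and the second otherwise. The resulting series are geometric, and $d/H>1$, so

$$\sum_{h\le K}\mu_h\le C\Lambda^{d/H}+C\Lambda\le C(\log(eT))^{d/(2H)}. \tag{6}$$

For $\sigma>0$, put $q_h=\epsilon_h\sqrt T/\sigma$. These numbers form a geometric progression, and for $h\le K$ they satisfy $q_h\ge1$ and $b_h\le q_h^2$. Therefore

$$\sum_{h\le K}\frac{\sigma^2}{\epsilon_h^2}\mu_h\le C\sigma\sqrt T\sum_{h\le K}\frac{(\log(eq_h^2))^{(1+d/H)/2}}{q_h}\le C\sigma\sqrt T. \tag{7}$$

As $\sigma^2\le\sigma\sqrt T$, (5)–(7) give $\mathbb E[R_T]\le C\Psi(T)$.

For an unknown horizon, make successive runs $i=0,1,\dots$, where the length $T_i$ of run $i$ is the largest integer with $\Psi(T_i)\le2^i\Psi(1)$. If time $T$ falls in run $I\ge1$, then $T>T_{I-1}$, so $\Psi(T)>2^{I-1}\Psi(1)$. The latter inequality also holds for $I=0$. The expected regret is thus at most $C\sum_{i\le I}2^i\Psi(1)\le4C\Psi(T)$.

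Finally, reporting a uniformly chosen query gives $\mathbb E[r_T]=\mathbb E[R_T]/T$. ∎

### D. Completion of the Proof of Theorem 2

Let $c_0\le1/2$ be a small constant chosen below. Let $k$ be the largest positive integer with $k^2\le c_0T$ and $\sigma^22^k\le c_0T$. If none exists, then $T<1/c_0$ or $\sigma^2/T>c_0/2$, and reporting the origin suffices. Otherwise $\sigma^2\le T$, and the maximality of $k$ gives

$$\epsilon_k\le C\big(\sigma/\sqrt T+e^{-c\sqrt T}\big).$$

It remains to show that the simple version has $\mathbb E[r_T]\le C\epsilon_k$.

Epoch $0$ is complete because $n_0\le1+\sigma^2\le T$. Epoch $k$ is never started, because $b_k=1$ and every point has two children. Let $J<k$ be the first epoch that is either bad or the last complete one. By Lemma 4(ii), $r_T\le V_J$.

Fix $j<k$ and write $m=k-j$, so that $\lambda_j^2\le\beta^2(m+1)$. If $J=j$, one of three cases occurs.

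- *Epoch $j$ is bad.* By Lemma 5, this has probability at most $C2^{-3m/2}$.
- *No epoch up to $j$ is bad, and $\#\mathcal A_{j+1}>b_{j+1}$.* Lemma 4(i) then gives $N_{j+1}(13w_j)>b_{j+1}$. By Lemma 3 and Markov's inequality, this has probability at most $C(m+1)2^{-3m/4}$.
- *No epoch up to $j$ is bad, $\#\mathcal A_h\le b_h$ for all $h\le j+1$, and the budget cannot complete epoch $j+1$.* Since $13w_{h-1}\le26\beta\sqrt k\,\epsilon_h$, Lemma 4(i) gives
$$T<\sum_{h\le j+1}(1+\sigma^22^h)\,\#\mathcal A_h\le1+\sum_{h=1}^kN_h(26\beta\sqrt k\,\epsilon_h)+\sigma^22^k\sum_{i\ge0}2^{-i/4}.$$
Outside the event in Lemma 6, the right side is at most $Cc_0T$, with $C$ independent of $c_0$. Choose $c_0$ so that this is at most $T$. This case then has probability at most $C2^{-k}$.

Thus $\mathbb P[J=j]\le C(m+1)2^{-3m/4}$. Hölder's inequality and Lemma 5 now give

$$\mathbb E[r_T]\le\sum_{j<k}Cw_j\,\mathbb P[J=j]^{3/4}\le C\epsilon_k\sum_{m\ge1}(m+1)^{5/4}\,2^{m/2-9m/16}\le C\epsilon_k.\qquad∎$$

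## IV. Lower Bounds

**Theorem 3.** *For all $\sigma\ge0$ and $T\ge1$, every algorithm satisfies*
$$\mathbb E[R_T]\ge c\,\Psi(T),\qquad \mathbb E[r_T]\ge c\Big(\min\{1,\sigma/\sqrt T\}+\exp\big(-CT^{2H/(2H+d)}\big)\Big).$$

For BM the last term is $e^{-C\sqrt T}$. Together with Theorem 2, this gives the budget $\Theta(\sigma^2/\varepsilon^2+\log^2(1/\varepsilon))$ stated in the introduction.

### A. Reduction to a Single Posterior Increment

In place of the test between two shifted paths used in [1], we compare the reported point with one competitor whose value remains uncertain. We measure that uncertainty with a bump function, a familiar device in kernel bandit lower bounds [11].

Let $\mathcal F$ be the $\sigma$-field generated by the observations and the algorithm's randomness. Write $n(B)$ for the number of queries in a set $B$. All cubes below are open and axis-parallel.

**Lemma 7.** *Let $B\subset(0,1)^d$ be an $\mathcal F$-measurable cube of deterministic side $\ell$, and let $a,b>0$.*

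*(i) If $\sigma>0$ and $\hat x\notin B$, then*
$$\mathbb E[r_T]\ge a\,\mathbb P\big[\sup\nolimits_B\Delta\le b\big]^2\exp\big(-(a+b)^2(C\ell^{-2H}+T/\sigma^2)\big).$$

*(ii) If $\hat x$ lies outside $B$ or is a queried point, then for every $N\ge0$,*
$$\mathbb E[r_T]\ge a\,\mathbb P\big[\sup\nolimits_B\Delta\le b,\ n(B)\le N\big]^2\exp\big(-C(a+b)^2\ell^{-2H}(1+N)^{2H/d}\big).$$

*Proof.* Consider an $\mathcal F$-measurable cube $B'\subset B$ that does not contain $\hat x$, with center $y$ and side $\ell'$. Put $Y=f(y)-f(\hat x)$, so that $-\Delta(y)\le Y\le r_T$. By (F4), $Y$ is Gaussian given $\mathcal F$. Call its conditional variance $s^2$.

Rescale a fixed smooth bump to obtain $\phi$ supported in $B'$, with $0\le\phi\le1$ and $\phi(y)=1$. A change of variables gives $\|\phi\|_*^2\le C\ell'^{-2H}$. Fix the realized points and any $\alpha\in\mathbb R^T$, and let $v$ be the prior variance of $Y-\sum_t\alpha_tf(x_t)$. Since $\phi(0)=\phi(\hat x)=0$, (A2) gives

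$$1\le\Big|1-\sum_t\alpha_t\phi(x_t)\Big|+\Big|\sum_t\alpha_t\phi(x_t)\Big|\le\sqrt{C\ell'^{-2H}v}+\sqrt{n(B')}\,\|\alpha\|_2 .$$

Applying Cauchy–Schwarz and minimizing over $\alpha$ as in (F4), we get

$$s^{-2}\le C\ell'^{-2H}+n(B')/\sigma^2. \tag{8}$$

The last term is absent when $n(B')=0$, even if $\sigma=0$.

The likelihood ratio for shifting a Gaussian of variance $s^2$ by $a+b$ has second moment $e^{(a+b)^2/s^2}$. So Cauchy–Schwarz also gives

$$\mathbb P[Y\ge a\mid\mathcal F]\ge\mathbb P[Y\ge-b\mid\mathcal F]^2\,e^{-(a+b)^2/s^2}. \tag{9}$$

Note that $\mathbb E[r_T]\ge a\,\mathbb P[Y\ge a]$, and that $\sup_B\Delta\le b$ implies $Y\ge-b$.

For (i), take $B'=B$, insert (8) into (9), and average using Jensen's inequality. For (ii), split $B$ into $(\lfloor N^{1/d}\rfloor+1)^d>N$ equal cubes. On the event $\{n(B)\le N\}\in\mathcal F$, one of them contains no query, and hence does not contain $\hat x$. Take the first such cube as $B'$, and average (9) over this event in the same way. ∎

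### B. Auxiliary Lemmas

We apply Lemma 7 to cubes near $\hat x$ and to one fixed cube. Let $s_i=1$ if the $i$-th coordinate of $\hat x$ is at most $1/2$, and $s_i=-1$ otherwise. For $h\ge1$, put

$$B_h=\{\hat x+(s_1t_1,\dots,s_dt_d):2^{-h-1}<t_i<2^{-h}\text{ for all }i\}.$$

These cubes are disjoint, lie in $(0,1)^d$, and do not contain $\hat x$.

**Lemma 8.** *There is a constant $C_1$ such that, for each $h\ge1$, either $\mathbb E[r_T]\ge\epsilon_h/4$ or $\mathbb P[\sup_{B_h}\Delta\le C_1\epsilon_h]\ge1/2$.*

*Proof.* If the first alternative fails, then $\mathbb P[r_T>\epsilon_h]\le1/4$. By Lemma 3, $\mathbb P[X_h>C_1-2]\le1/4$ for large $C_1$. By (3), $\sup_{B_h}\Delta\le2r_T+X_h\epsilon_h$. A union bound finishes the proof. ∎

**Lemma 9.** *Let $B^\circ=(1/2,1)^d$. There are constants $p,C_2>0$ such that the event $\mathcal G=\{1\le\Delta\le C_2\text{ on }B^\circ\}$ has probability at least $2p$.*

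*Proof.* By (F1), choose $A$ with $\mathbb P[\sup_D|f-f(0)|\le A]\ge1/2$. Fix $\phi\in C_c^\infty$ with $0\le\phi\le1$, $\phi(0)=0$, and $\phi=1$ on $B^\circ$. By (A2) and (F3), the event

$$\sup_D|f-f(0)+(A+1)\phi|\le A$$

has probability at least a positive constant. On this event, $f(0)\le M\le f(0)+A$, while $f(0)-2A-1\le f\le f(0)-1$ on $B^\circ$. Take $C_2=3A+1$. ∎

### C. Completion of the Proof of Theorem 3

It suffices to prove each term of the two bounds separately.

**The noise terms.** Let $\sigma>0$, and let $h\ge1$ be the smallest index with $\epsilon_h\le\sigma/\sqrt T$. Then $\epsilon_h\ge\frac12\min\{1,\sigma/\sqrt T\}$. Under the second alternative of Lemma 8, apply Lemma 7(i) with $B=B_h$, $a=\epsilon_h$ and $b=C_1\epsilon_h$. The exponent is bounded by a constant. Under either alternative, therefore,

$$\mathbb E[r_T]\ge c\epsilon_h\ge c\min\{1,\sigma/\sqrt T\}.$$

Applying this with $\hat x$ a uniformly chosen query gives $\mathbb E[R_T]\ge c\min\{T,\sigma\sqrt T\}$.

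**The exponential term.** Let $k=\lceil T^{2H/(2H+d)}\rceil$, so that $(T/k)^{2H/d}\le k$. The cubes $B_h$ are disjoint, so some deterministic $h\le k$ has $\mathbb E[n(B_h)]\le T/k$. Hence $\mathbb P[n(B_h)\le4T/k]\ge3/4$. Under the second alternative of Lemma 8, Lemma 7(ii) with $a=\epsilon_h$, $b=C_1\epsilon_h$ and $N=4T/k$ gives

$$\mathbb E[r_T]\ge\frac{\epsilon_k}{16}\exp\big(-C(1+4T/k)^{2H/d}\big)\ge ce^{-Ck}.$$

The first alternative implies this bound as well.

**The logarithmic term.** Write $R=\mathbb E[R_T]$. The first query is independent of $f$, so $R\ge c$ by (2). On the event $\mathcal G$ of Lemma 9 we have $n(B^\circ)\le R_T$. Markov's inequality therefore gives

$$\mathbb P[\mathcal G,\ n(B^\circ)\le R/p]\ge p .$$

Let $\hat x$ be a uniformly chosen query. Lemma 7(ii) with $B=B^\circ$, $a=1$, $b=C_2$ and $N=R/p$ yields

$$R/T\ge p^2\exp\big(-C(1+R)^{2H/d}\big).$$

Taking logarithms and using $R\ge c$, we find

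$$\log(eT)\le\log R+C(1+R)^{2H/d}\le CR^{2H/d}.$$

Thus $R\ge c(\log(eT))^{d/(2H)}$. ∎

## V. Conclusion

At any fixed positive noise level, the optimal regrets for BM, and for all fields satisfying (A1) and (A2), have orders $\sigma\sqrt T$ and $\sigma/\sqrt T$. Dimension and roughness affect only the constants and the additive terms that remain as $\sigma\to0$.

We have not identified the leading constants, nor the constant in the exponent of the noiseless simple regret. For fields other than BM, our simple regret bounds do not match when $\sigma^2\ll(\log T)^{d/H}/T$. Extending Theorem 2 to that case calls for a version of Lemma 6 that does not rely on Itô's formula.

## VI. Proofs of Auxiliary Lemmas

### A. Proof of Lemma 1 (Examples)

**Condition (A1).** In both examples, $\operatorname{Var}(f(x)-f(y))=v(\|x-y\|_2)$, where $v(0)=0$ and $|v'(t)|\le Ct^{2H-1}$. For the Matérn kernel, this follows from the Bessel function relations $(t^HK_H(t))'=-t^HK_{1-H}(t)$ and $K_{1-H}(t)=O(t^{H-1})$.

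Changing the norm in (A1) only changes $L$. So let $a=\|y-x\|_2\le b=\|z-x\|_2$. The covariance equals $\frac12(v(a)+v(b)-v(\|y-z\|_2))$. If $a\le b/2$, the mean value theorem bounds its modulus by

$$C(a^{2H}+ab^{2H-1})\le C(ab)^H(a/b)^{\min\{H,1-H\}}.$$

If $a>b/2$, Cauchy–Schwarz gives the same bound.

**Condition (A2).** Let $P(\omega)=\sum_j\alpha_j(e^{\mathrm i\omega\cdot u_j}-1)$. By Fourier inversion and Cauchy–Schwarz, the left side of (A2) is at most

$$C\|\phi\|_*^2\int|P(\omega)|^2(1+\|\omega\|_2^2)^{-H-d/2}\,d\omega .$$

For the fractional Brownian field, the variance in (A2) is a constant multiple of $\int|P|^2\|\omega\|_2^{-2H-d}d\omega$, which proves the claim.

The Matérn spectral density is at least $c(1+\|\omega\|_2^2)^{-H-d/2}$. In this case, repeat the argument with $P(\omega)=\sum_j\alpha_je^{\mathrm i\omega\cdot u_j}$ and the function $\phi-\phi(0)\chi$, where $\chi\in C_c^\infty$ is fixed and equals $1$ on $D$. This function has norm at most $C\|\phi\|_*$, because $|\phi(0)|\le C\|\phi\|_*$. ∎

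### B. Proof of Lemma 2 (Conditioning on a Near-Maximum)

For $h=0$ the conditioning is trivial and (F1) applies, so let $h\ge1$. Write $\mathcal E=\mathcal E_h(x,a)$ and $g=f-f(x)$. Partition $F=G_h\setminus\{x\}$ into the shells

$$F_j=\{y\in G_h:2^{-j}\le|y-x|<2^{1-j}\},\qquad j=1,\dots,h.$$

The Gaussian vector $(g(y))_{y\in F}$ is nondegenerate, as one sees by applying (A2) to a bump around a single grid point. By (F2), its distribution function

$$Q(b)=\mathbb P[g(y)\le b_y\text{ for all }y\in F],\qquad b\in\mathbb R^F,$$

is positive, smooth and log-concave. We have $\mathbb P[\mathcal E]=Q(a\mathbf 1)$. Define

$$\rho=\nabla\log Q(a\mathbf 1),\qquad\theta_j=\epsilon_j\sum_{y\in F_j}\rho_y .$$

All $\rho_y$ are nonnegative, since $Q$ is nondecreasing. Concavity gives

$$Q(a\mathbf 1-v)\le Q(a\mathbf 1)\,e^{-\langle\rho,v\rangle}\qquad(v\in\mathbb R^F). \tag{10}$$

The number $\theta_j$ measures how strongly the constraints in shell $j$ push the field down. Steps 1–4 show that $\theta_j\le C$ for every $j$, and Step 5 deduces the lemma.

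**Step 1: Conditional mean and fluctuations.** Let $\xi$ be a finite linear combination of values of $f$, and put $k_y=\operatorname{Cov}(\xi,g(y))$. Exponential tilting by $t\xi$ shifts the mean of $g(y)$ by $tk_y$, so

$$\mathbb E[e^{t\xi}\mid\mathcal E]=e^{t^2\operatorname{Var}(\xi)/2}\,\frac{Q(a\mathbf 1-tk)}{Q(a\mathbf 1)} .$$

Differentiating at $t=0$ gives $\mathbb E[\xi\mid\mathcal E]=-\langle\rho,k\rangle$. In particular,

$$m(z):=\mathbb E[g(z)\mid\mathcal E]=-\sum_{y\in F}\rho_y\operatorname{Cov}(g(z),g(y))\qquad(z\in D). \tag{11}$$

By (10), the tilting identity also gives $\mathbb E[e^{t(\xi-\mathbb E[\xi\mid\mathcal E])}\mid\mathcal E]\le e^{t^2\operatorname{Var}(\xi)/2}$. We may therefore apply (F1) to $g-m$ under the conditional law, and obtain

$$\mathbb P\Big[\sup_{|z-x|\le2^{1-j}}|g(z)-m(z)|\ge u\epsilon_j\ \Big|\ \mathcal E\Big]\le Ce^{-cu^2}. \tag{12}$$

**Step 2: An inequality for each shell.** Put

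$$\xi_j=\sum_{y\in F_j}\rho_yg(y),\qquad\Gamma_{jl}=\operatorname{Cov}(\xi_j,\xi_l).$$

Choose $C_3$ so that the right side of (12) is at most $1/2$ at $u=C_3$. Fix $j$. Let $v_y=(a-m(y)-C_3\epsilon_j)_+$ for $y\in F_j$, and $v_y=0$ otherwise. Given $\mathcal E$, with probability at least $1/2$ we have

$$g(y)\le\min\{a,\,m(y)+C_3\epsilon_j\}=a-v_y\qquad\text{for all }y\in F_j .$$

Thus $Q(a\mathbf 1-v)\ge Q(a\mathbf 1)/2$, and (10) gives $\langle\rho,v\rangle\le\log2$. Since $a\ge0$, we have $v_y\ge-m(y)-C_3\epsilon_j$ on $F_j$. Using (11), we conclude that

$$\sum_l\Gamma_{jl}=-\sum_{y\in F_j}\rho_ym(y)\le C_3\theta_j+1. \tag{13}$$

**Step 3: Two bounds on $\Gamma$.** Condition (A1) and $\rho\ge0$ give

$$|\Gamma_{jl}|\le C2^{-\kappa|j-l|}\theta_j\theta_l. \tag{14}$$

We claim also that, for all $p_1,\dots,p_h\ge0$,

$$\sum_{j,l}p_jp_l\Gamma_{jl}\ge c_1S^2,\qquad\text{where }S^2=\sum_jp_j^2\theta_j^2. \tag{15}$$

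To prove this, fix a nonnegative $\psi\in C_c^\infty$ with $\psi(0)=0$ and $\psi=1$ on $\{1\le|z|\le2\}$. Let $\psi_j=\epsilon_j\psi(2^j(\cdot-x))$, so that $|\hat\psi_j(\omega)|=2^{-j(H+d)}|\hat\psi(2^{-j}\omega)|$. For $j\le l$, bound $|\hat\psi_l|$ by its supremum to get

$$|\langle\psi_j,\psi_l\rangle_*|\le C2^{-(j+l)(H+d)}\int(1+\|\omega\|_2^2)^{H+d/2}|\hat\psi(2^{-j}\omega)|\,d\omega\le C2^{-(l-j)(H+d)}.$$

The last step holds because the integral is at most $C2^{2j(H+d)}$.

It follows that $\phi=\sum_jp_j\theta_j\psi_j$ satisfies $\|\phi\|_*^2\le CS^2$. Moreover, $\phi(x)=0$ and $\phi\ge p_j\theta_j\epsilon_j$ on $F_j$, so

$$\sum_jp_j\sum_{y\in F_j}\rho_y\big(\phi(y)-\phi(x)\big)\ge S^2 .$$

Apply (A2) to $\sum_jp_j\xi_j$. As a combination of values of $f$, its coefficients sum to zero, so $\phi(0)$ cancels. We get $S^4\le CS^2\operatorname{Var}(\sum_jp_j\xi_j)$, which is (15).

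**Step 4: Isolating one shell.** Summing (13) over $j$ would bound the $\theta_j$ only on average. To bound each one, we use slowly decaying exponential weights, in the manner of Combes–Thomas estimates [12]. Fix $i$ and take $p_j=e^{-\gamma|j-i|}$, with $\gamma>0$ to be chosen. Since $\Gamma$ is symmetric,

$$\sum_{j,l}p_jp_l\Gamma_{jl}=\sum_jp_j^2\sum_l\Gamma_{jl}-\frac12\sum_{j,l}(p_j-p_l)^2\Gamma_{jl}. \tag{16}$$

We have $(p_j-p_l)^2\le2p_jp_l(\cosh(\gamma(j-l))-1)$. By (14) and Cauchy–Schwarz, the last term of (16) has modulus at most

$$CS^2\sum_{n\in\mathbb Z}2^{-\kappa|n|}\big(\cosh(\gamma n)-1\big).$$

The series tends to zero as $\gamma\to0$, by dominated convergence. Fix $\gamma$, depending only on $(d,H,\kappa,L)$, so that this bound is at most $c_1S^2/2$. Then (13), (15) and (16) give

$$\frac{c_1}2S^2\le\sum_jp_j^2(C_3\theta_j+1)\le C_3\|p\|_2\,S+\|p\|_2^2 .$$

Since $\|p\|_2^2\le\sum_{n\in\mathbb Z}e^{-2\gamma|n|}\le C$, it follows that $S\le C$. As $p_i=1$, we obtain $\theta_i\le C$, uniformly in $i$, $h$, $x$ and $a\ge0$.

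**Step 5: Conclusion.** We now have

$$\frac{d}{da}\log Q(a\mathbf 1)=\sum_{j=1}^h\frac{\theta_j}{\epsilon_j}\le\frac C{\epsilon_h}.$$

Integrating in $a$ proves the first assertion.

For $|z-x|\le2^{1-h}$ and $y\in F_j$, (A1) gives $|\operatorname{Cov}(g(z),g(y))|\le C\epsilon_h\epsilon_j2^{-\kappa(h-j)}$. By (11),

$$|m(z)|\le C\epsilon_h\sum_{j=1}^h\theta_j2^{-\kappa(h-j)}\le C\epsilon_h .$$

Combining this with (12) for $j=h$ proves the second assertion. ∎

### C. Proof of Lemma 6 (Near-Optimal Points Across Scales)

Write $\epsilon=\epsilon_k=2^{-k/2}$, and let

$$I=\int_0^1(\Delta(x)+2\epsilon)^{-2}\,dx .$$

For an integer $n\ge2$, let $U_x=n\epsilon-f(x)$, and let $\tau$ be the first time $U$ reaches $\epsilon$. By Itô's formula,

$$\sqrt{U_{x\wedge\tau}}\,\exp\Big(\frac18\int_0^{x\wedge\tau}U_s^{-2}\,ds\Big)$$

is a nonnegative local martingale, and hence a supermartingale. On the event $\{(n-2)\epsilon\le M<(n-1)\epsilon\}$, we have $\epsilon<U_x\le\Delta(x)+2\epsilon$ throughout $[0,1]$. Consequently,

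$$\mathbb E\big[e^{I/8}\,\mathbf 1\{(n-2)\epsilon\le M<(n-1)\epsilon\}\big]\le\sqrt n .$$

Summing over $2\le n\le2^k+1$ gives $\mathbb E[e^{I/8}\mathbf 1\{M<2^{k/2}\}]\le4^k$. The reflection principle gives $\mathbb E[M^2]=1$. By Markov's inequality,

$$\mathbb P[I>24k]\le4^ke^{-3k}+2^{-k}\le2^{1-k}. \tag{17}$$

By Lemma 3 and a union bound, with probability at least $1-C2^{-k}$ we have $X_h\le C\sqrt k$ for all $h\le k$. On this event, consider a point $z$ counted by $N_h(B\sqrt k\,\epsilon_h)$. By (3), we have $\Delta+2\epsilon\le B'\sqrt k\,\epsilon_h$ on $[z,z+2^{-h}]$, where $B'$ depends only on $B$. Therefore

$$\sum_{h=1}^kN_h(B\sqrt k\,\epsilon_h)\le\int_0^1\sum_{h=1}^k2^h\,\mathbf 1\Big\{2^h\le\frac{B'^2k}{(\Delta(x)+2\epsilon)^2}\Big\}\,dx\le2B'^2kI .$$

Together with (17), this proves the lemma. ∎

## Appendix: Results Concerning Gaussian Processes

**(F1) Chaining** (Dudley's tail bound, [13, Section 8.1]). Let $U$ be a continuous process on $\{y\in D:|y-x|\le r\}$ with $U(x)=0$. Suppose that $\mathbb E[e^{t(U(y)-U(z))}]\le e^{Lt^2|y-z|^{2H}/2}$ for all $y,z$ and real $t$. Then $\mathbb P[\sup|U|\ge ur^H]\le Ce^{-cu^2}$ for all $u\ge0$, with constants depending only on $(d,H,L)$.

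**(F2) Log-concavity** [14]. The distribution function of a nondegenerate Gaussian vector is positive, smooth and log-concave.

**(F3) Shifted symmetric sets** (a consequence of the Cameron–Martin formula; see [15]). Suppose that $\phi$ is continuous and that $(\sum_i\alpha_i\phi(u_i))^2\le A^2\operatorname{Var}(\sum_i\alpha_if(u_i))$ for all finite combinations. Then $\phi$ has Cameron–Martin norm at most $A$, and $\mathbb P[f+\phi\in\mathcal K]\ge e^{-A^2/2}\,\mathbb P[f\in\mathcal K]$ for every symmetric Borel set $\mathcal K\subset C(D)$.

**(F4) Adaptive Gaussian conditioning.** Given $\mathcal F$, the field $f$ is Gaussian, with the same posterior as for a fixed design at the realized queries. This follows by induction, since each query is a function of earlier observations and independent randomness. In particular, a linear combination $\xi$ of values of $f$ has posterior variance

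$$\min_{\alpha\in\mathbb R^T}\Big\{\operatorname{Var}\Big(\xi-\sum_t\alpha_tf(x_t)\Big)+\sigma^2\|\alpha\|_2^2\Big\},$$

where $\operatorname{Var}$ is the prior variance with all points held fixed.
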